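\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}

\title{A Short Proof of the Communication Bound for the 2:1 Balanced\\ Fast Multipole Method and its Banded Algebraic Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast multipole method and hierarchical matrices scale to large machines because each process exchanges little data. Yokota, Turkiyyah and Keyes estimated this amount as $\Oh(\log P+(N/P)^{1-1/d})$ for $N$ particles on $P$ processes in $d$ dimensions, for uniform and nonuniform distributions. We give a short, self-contained proof for every fixed $d\ge2$. The setting is theirs: the tree is 2:1 balanced, the expansion order and leaf capacity are fixed, and partitioning is not charged. The proof selects at most $P$ cells, enlarges each by a random factor, and sums one geometric series. Every process then holds $\Oh(N/P)$ particles and exchanges $\Oh((N/P)^{1-1/d})$ words with $\Oh(1)$ others, whatever the depth of the tree. For depth $\Oh(\log N)$, the additional $\log P$ also pays for all waiting between dependent messages. The same partition applies to hierarchical matrices of bounded rank and bandwidth.
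\end{abstract}

\section{Introduction}

\subsection{Communication in the fast multipole method}

The fast multipole method (FMM) \cite{GR,CGR} evaluates the interactions of $N$ particles by passing short expansions up, across and down a tree of cubes. Hierarchical matrices \cite{Hackbusch} apply the same pattern to operators that are given algebraically. On a distributed memory machine, the scalability of both depends on how much of this traffic passes between processes.

Yokota, Turkiyyah and Keyes \cite{YTK} give the bound
\begin{equation}\label{eq:main}
\Oh\bigl(\log P+(N/P)^{1-1/d}\bigr)
\end{equation}
for the communication of each of $P$ processes holding $\Oh(N/P)$ particles. They state it for full trees, for 2:1 balanced adaptive trees of depth $\Oh(\log N)$, and for hierarchical matrices of bounded bandwidth. Their argument counts four phases of communication on a full octree. It carries these counts over to adaptive trees using a partitioning theorem and a degree lemma of Teng \cite{Teng}, together with a surface to volume estimate for the halo of a process.

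That estimate is the difficult point, because it depends on where the boundaries are placed. For example, put one particle in every cell of some fine level that touches the midplane of the cube, and let these cells be the leaves. The tree is balanced and has logarithmic depth, but every leaf has a neighbor across the plane. A process that holds a proper subtree must therefore send \emph{all} of its particles. Gadouleau and Weinzierl \cite{GW} study this effect for space-filling curves. A proof must be able to move the boundaries off the faces of large cells.

\subsection{Separators and hierarchical partitions}

We move the boundaries at random. A single count then covers all distributions, all phases and the $\HH^2$ format, and it uses no outside theorem.

The ingredients are familiar. Our selected cells form the compressed quadtree of a sample \cite{HPbook}. Averaging over concentric boundaries is the device of Smith and Wormald \cite{SW} and Har-Peled \cite{HP} for proving geometric separator theorems such as that of \cite{MTTV}. Giving each item to the first of several balls of random radius goes back to Linial and Saks \cite{LS}. The observation that joins them here is that enlarged dyadic cubes remain nested, so each process meets only a bounded number of boundaries.

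For trees with $\Oh(N)$ cells, our count of cut links could also be assembled from general results: separators in hyperbolic space \cite{BST}, followed by the min-max partitioning of Simon and Teng \cite{ST} or Steurer \cite{Steurer}. The construction below chooses all boundaries independently, so it needs neither recursion nor rebalancing.

Section 2 treats the FMM, and the whole proof of \eqref{eq:main} for it is in Section 2.2. Section 3 treats hierarchical matrices, and Section 4 concludes.

\section{Communication Complexity of Fast Multipole Methods}

The \emph{communication} of a process is the number of words it sends and receives in one evaluation. Its \emph{partners} are the processes with which it exchanges them. As in \cite{YTK}, the initial partitioning is not charged. We assume $1\le P\le N$ and write
\[
h=(N/P)^{1-1/d}.
\]

Table \ref{tab:bounds} lists the earlier bounds. Teng \cite{Teng} allows nonuniform distributions, with a parameter $\mu$ for the extra depth, and pays a logarithmic factor. Lashuk \textit{et al.} \cite{Lashuk} obtain the factor $\sqrt P$ by routing on a hypercube. Ibeid \textit{et al.} \cite{Ibeid} split a full tree into a global and a local part, which gives the additive form extended in \cite{YTK}. The recent simplified scheme of Kailasa \cite{Kailasa} is restricted to uniform trees, and that paper refers to \cite{YTK} for adaptive ones.

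\begin{table}[ht]
\centering
\caption{Communication per process for $d=3$. The first three bounds are quoted from \cite{YTK}.}
\label{tab:bounds}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Reference & Trees & Communication\\
\hline\hline
Teng \cite{Teng} & $\mu$-nonuniform & $\Oh(P(N/P)^{2/3}(\log N+\mu)^{1/3})$\\
Lashuk \textit{et al.} \cite{Lashuk} & uniform & $\Oh(\sqrt P\,(N/P)^{2/3})$\\
Ibeid \textit{et al.} \cite{Ibeid} & uniform & $\Oh(\log P+(N/P)^{2/3})$\\
Yokota \textit{et al.} \cite{YTK} & 2:1, depth $\Oh(\log N)$ & $\Oh(\log P+(N/P)^{2/3})$\\
Theorem \ref{thm:main} & 2:1, any depth & $\Oh((N/P)^{2/3})$\\
\hline
\end{tabular}
\end{table}

\subsection{Trees and interactions}

A \emph{tree} is a finite set of half-open dyadic subcubes of $[0,1)^d$, called \emph{cells}, that is closed under taking parents. We write $|C|$ for the side of $C$ and measure distances in the maximum norm. For $t>0$, let $C[t]$ be the closed cube with the same center as $C$ and radius $t|C|$.

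Two cells that exchange data are joined by a \emph{link}. Every child is linked to its parent. We assume that there is a constant $\kappa\ge2$ such that any two linked cells, taken in either order, satisfy
\begin{equation}\label{eq:link}
|C'|\le2|C|\qquad\text{and}\qquad \operatorname{diam}(C\cup C')\le\kappa|C|.
\end{equation}
In particular, each cell has $\Oh(1)$ links. Implied constants depend only on $d$, $\kappa$ and the number of words carried by a link.

The standard FMM satisfies \eqref{eq:link} with $\kappa=4$ when the tree is 2:1 balanced \cite{Sundar}, meaning that touching leaves differ by at most one level:
\begin{itemize}
\item M2M and L2L join a child to its parent.
\item M2L joins cells of equal size whose parents touch.
\item P2P joins touching leaves.
\item The adaptive operations M2P and P2L join a leaf to a child of a touching cell of the leaf's size.
\end{itemize}
A wider halo only changes $\kappa$. Nearby cells whose sizes differ by a larger bounded factor can relay their data through the ancestors of the smaller one.

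We discard empty cells after balancing, so there are at most $N$ leaves. With the expansion order and leaf capacity fixed, a leaf holds $\Oh(1)$ particles and a link carries $\Oh(1)$ words. Once the cells are assigned to processes, a link is \emph{cut} if its ends belong to different processes. It remains to count the cut links at each process.

\subsection{Uniform and nonuniform distributions}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $1\le P\le N$. Suppose that a tree has $n$ cells and at most $N$ leaves, and that its links satisfy \eqref{eq:link}. Then its cells can be assigned to at most $P$ processes so that each has $\Oh(N/P)$ leaves, $\Oh(\lceil n/P\rceil)$ cells and $\Oh((N/P)^{1-1/d})$ cut links.
\end{theorem}

\begin{proof}
\textbf{Step 1: select one cell per process.}
Put $m=\lceil4N/P\rceil$ and $m'=\lceil4n/P\rceil$. List the cells in depth-first order, and mark every $m$-th leaf and every $m'$-th cell. This gives $k\le P/2$ marks. A \emph{hub} is the root, or the smallest cell containing some nonempty set of marked cells. An unmarked hub other than the root has marks under two of its children. If $k\ge1$ there are at most $k-1$ such cells, so there are at most $\max(1,2k)\le P$ hubs. Each hub gets its own process.

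For a cell $R$ other than the root, let $H(R)$ be the smallest cell containing all marked cells inside $R$, or $\emptyset$ if there are none. If nonempty, $H(R)$ is a hub, and every hub inside $R$ lies inside it. The cells inside $R$ but not inside $H(R)$ form at most two unmarked runs of the list. So they number fewer than $2m'$ and include fewer than $2m$ leaves. At most $2m$ of them have any given size, since each contains either $H(R)$ or one of those leaves.

The \emph{holes} of a hub $Q$ are the hubs $H(R)$, where $R$ runs over the $\Oh(1)$ cells of side $|Q|/2$ that meet $Q[3\kappa+6]$. Thus
\begin{equation}\label{eq:hole}
\text{a hub smaller than $Q$ with its center in $Q[3\kappa+6]$ lies inside a hole of $Q$.}
\end{equation}
The \emph{pool} of $Q$ consists of the cells of side at most $|Q|$ that meet $Q[\kappa+3]$ and lie inside no hole of $Q$. Apart from $\Oh(1)$ cells of side $|Q|$, each lies inside one of these cells $R$ and not inside $H(R)$. Hence the pool has $\Oh(m)$ leaves and $\Oh(m')$ cells. It has $\Oh(\min(m,2^{dj}))$ cells of side $2^{-j}|Q|$, where the second bound comes from volume.

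\medskip\noindent\textbf{Step 2: enlarge the hubs.}
For each hub $Q$, take $t$ uniformly from $[\kappa+2,\kappa+3]$ and put $B_Q=Q[t]$. The \emph{wall} of $Q$ consists of the cells $C$ of its pool that have side $|Q|$ or are within distance $\kappa|C|$ of the boundary of $B_Q$.

The distances from the center of $Q$ to the points of $C$ fill an interval of length at most $|C|$. So $C$ is in the wall with probability at most $(2\kappa+1)|C|/|Q|$. The expected size of the wall is therefore at most a constant times
\begin{equation}\label{eq:sum}
\sum_{j\ge0}2^{-j}\min(m,2^{dj})
=\sum_{2^{dj}\le m}2^{(d-1)j}+m\sum_{2^{dj}>m}2^{-j}
\le4m^{1-1/d}.
\end{equation}
The wall of $Q$ depends on no other hub's choice. For each hub, fix a value of $t$ for which its wall has $\Oh(h)$ cells.

Say that $Q$ \emph{captures} $C$ if $|C|\le|Q|$ and $C\subset B_Q$. Order the hubs by increasing size, breaking ties arbitrarily, and let the \emph{owner} of a cell be the first hub that captures it. A hub captures every cell inside it. In particular the root captures all cells, and $Q$ owns no cell inside one of its holes. So $Q$ owns only cells of its pool, which proves the bounds on leaves and cells.

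\medskip\noindent\textbf{Step 3: count the cut links.}
Say that a hub $Q'$ \emph{reaches} $C$ if $|C|\le2|Q'|$ and $C\subset Q'[2\kappa+3]$. We claim that, for each hub $Q$,
\begin{equation}\label{eq:few}
\text{only $\Oh(1)$ hubs earlier than $Q$ reach a cell owned by $Q$.}
\end{equation}
Let $Q'$ be such a hub and $C$ such a cell. The center of $Q'$ is in $Q[3\kappa+6]$, so there are $\Oh(1)$ possibilities with $|Q'|=|Q|$. Otherwise $Q'$ lies inside a hole $H$ of $Q$, by \eqref{eq:hole}. If $Q'\ne H$, then $|C|\le2|Q'|\le|H|$, and every point of $C$ is within
\[
\tfrac12|H|+(2\kappa+3)\cdot\tfrac12|H|=(\kappa+2)|H|
\]
of the center of $H$. Then $H$ captures $C$ before $Q$ does, a contradiction. So $Q'$ is itself one of the $\Oh(1)$ holes, and \eqref{eq:few} follows.

Now let a cut link join $C'$ to $C$, where the owner $Q'$ of $C'$ precedes the owner of $C$. Then $Q'$ captures $C'$ but not $C$. Either $|C|>|Q'|$, which forces $|C'|=|Q'|$ by \eqref{eq:link}, or $C\not\subset B_{Q'}$, which puts $C'$ within $\kappa|C'|$ of the boundary of $B_{Q'}$. In both cases $C'$ is in the wall of $Q'$. Moreover $Q'$ reaches $C$, again by \eqref{eq:link}.

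Hence every cut link at a hub $Q$ has an end in the wall of $Q$ or in the wall of one of the $\Oh(1)$ hubs in \eqref{eq:few}. Each wall has $\Oh(h)$ cells and each cell has $\Oh(1)$ links, so $Q$ has $\Oh(h)$ cut links.
\end{proof}

This proves \eqref{eq:main} for the 2:1 balanced FMM, without the term $\log P$ and with no assumption on the distribution.

\subsection{Local and global phases}

The analysis in \cite{YTK} also gives each process $\Oh(\log P)$ partners and separates local from global phases. Our partition has both features. To measure the phases we use synchronous \emph{rounds}. The \emph{cost} of a round is the largest number of words that any process sends or receives in it, so the total cost includes waiting for other processes' messages.

\begin{theorem}\label{thm:rounds}
In the assignment constructed for Theorem \ref{thm:main}, every process has $\Oh(1)$ partners. If the tree has $D$ levels, an FMM evaluation can be done in $\Oh(D)$ rounds of total cost $\Oh(D+h)$. For $D=\Oh(\log N)$ this cost is $\Oh(\log P+(N/P)^{1-1/d})$.
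\end{theorem}

\begin{proof}
\emph{Partners.} By Step 3, a hub $Q'$ has $\Oh(1)$ earlier partners, and it reaches a cell of each later partner $Q$. Thus $B_Q$ meets $Q'[2\kappa+3]$, which leaves $\Oh(1)$ possibilities with $|Q|<8|Q'|$. If $|Q|\ge8|Q'|$, then $Q'[2\kappa+3]$ has diameter at most $\kappa|Q|$, so $Q$ reaches every cell that $Q'$ reaches. One of those cells is owned by the last partner of $Q'$. Applying \eqref{eq:few} to that partner leaves $\Oh(1)$ possibilities for $Q$.

\emph{Local cells.} Call a cell $C$ \emph{global} if it contains a cell whose owner is smaller than $C$, and \emph{local} otherwise. The parent of a global cell is global. A hub that captures a cell also captures its descendants, so the owner never moves earlier along a path toward the root.

If $C$ is local and $Q'$ owns a cell inside it, then $|C|\le|Q'|$ and $C\subset Q'[\kappa+4]$, so $Q'$ reaches $C$. By \eqref{eq:few}, the cells inside $C$ have $\Oh(1)$ owners. Hence an upward path of local cells has $\Oh(1)$ cut links.

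\emph{Global cells.} Let $Q$ own a global cell $C$. Then $C$ meets $B_{Q'}$ for some hub with $|Q'|\le|C|/2$, and $Q'$ lies inside a hole $H$ of $Q$ by \eqref{eq:hole}. Every point of $C$ is within $\frac12|H|+\frac12(\kappa+5)|C|$ of the center of $H$. If $|C|\le|H|$, this is at most $(\kappa+2)|H|$, and $H$ would capture $C$ before $Q$. So $|C|>|H|$, and $C$ is within $\Oh(|C|)$ of the center of a hole. Hence $Q$ owns $\Oh(1)$ global cells on each level.

\emph{Schedule.} First, in each round, every process computes all multipole expansions of its local cells that it can, and sends them to the owners of their parents. This ends after $\Oh(1)$ rounds of cost $\Oh(h)$. Next, the global cells are treated one level per round, at cost $\Oh(1)$ per round. One round of cost $\Oh(h)$ then serves all links other than those between parent and child. The downward pass reverses the upward one. The total is $\Oh(D+h)$. Finally, $\log N=\log P+\log(N/P)$ and $\log(N/P)=\Oh(h)$.
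\end{proof}

\section{Hierarchical Matrices as Algebraic Variants of FMM}

\subsection{Representation}

We use the setting of \cite[Section 3]{YTK}. The rows and columns of an $N\times N$ matrix $A$ are organized in trees $I$ and $J$, possibly of nonuniform depth. Each interior node has between $2$ and $2^d$ children, and each leaf holds a bounded, positive number of indices. We identify the children of a node with distinct subcubes of its cube, so that all nodes become dyadic cells.

The matrix is divided into blocks $A_{ij}$, where $i\in I$ and $j\in J$ are on the same level. A block either is dense and joins two leaves, or has bounded rank. In the $\HH^2$ format a low-rank block is $U_iS_{ij}V_j^t$, and the bases of a node are obtained from those of its children by small transfer matrices. In the $\HH$ format each block has its own factors, $A_{ij}=U_{ij}V_{ij}^t$.

As in \cite{YTK}, we assume \emph{bounded bandwidth}, that is, a halo of bounded width on each level: the two cells of every block are at distance at most $\beta|i|$ for a constant $\beta$. This also bounds the number of blocks in a block row. Hierarchically semi-separable (HSS) matrices, and the telescoping factorizations of recursive skeletonization, have the data flow of the $\HH^2$ format with off-diagonal blocks between siblings only. They are included whenever their ranks are bounded.

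\subsection{Matrix-vector multiplication}

\begin{theorem}\label{thm:matrix}
Let $d\ge2$ and $1\le P\le N$. Let $A$ be as above, with bounded rank, leaf size and bandwidth, and with at most $D$ levels. The indices can be distributed over at most $P$ processes, $\Oh(N/P)$ to each, so that the following hold for the product $Ax$.
\begin{enumerate}
\item[(a)] In the $\HH^2$ format, each process exchanges $\Oh(h)$ words with $\Oh(1)$ partners, in rounds of total cost $\Oh(D+h)$.
\item[(b)] In the $\HH$ format, each process exchanges $\Oh(D+h)$ words.
\end{enumerate}
In particular, \eqref{eq:main} holds for both formats when $D=\Oh(\log N)$.
\end{theorem}

\begin{proof}
The tree $I\cup J$ has $\Oh(N)$ cells and at most $2N$ leaves. Link every child to its parent, and link the two cells of every block. Then \eqref{eq:link} holds with $\kappa=\beta+2$. Theorem \ref{thm:main} gives each process $\Oh(N/P)$ cells, and hence $\Oh(N/P)$ indices.

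(a) The upsweep, coupling, downsweep and dense products use the links exactly as M2M, M2L, L2L and P2P do, with $\Oh(1)$ words per link. So Theorems \ref{thm:main} and \ref{thm:rounds} apply.

(b) We use the pattern of reduction, transfer and broadcast of Li, Poulson and Ying \cite{LPY}, storing each row of a factor with its index. Say that $Q$ \emph{feeds} $C$ if it owns a cell inside $C$ but does not own $C$. Such a cell $C$ meets $B_Q$, so there are $\Oh(D)$ of them with $|C|>|Q|$. If $|C|\le|Q|$, then $C$ is in the pool of $Q$. Its owner is later than $Q$, so $C\not\subset B_Q$, and $C$ is in the wall. Thus $Q$ feeds $\Oh(D+h)$ cells.

If a cell owned by $Q$ is fed at all, it is fed by a partner of $Q$: descend from it toward a cell with another owner, and stop at the first cut link. So $Q$ also owns only $\Oh(D+h)$ cells that are fed.

For each $j$, accumulate the $\Oh(1)$ vectors $V_{ij}^tx_j$ along a chain through the feeders of $j$, ending at its owner. Send each result across the link to the owner of $i$. Pass it along a chain through the feeders of $i$, and let each process apply its rows of $U_{ij}$. Dense blocks use their links directly. Each process takes part in $\Oh(D+h)$ chains and $\Oh(h)$ cut links, with $\Oh(1)$ words for each.
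\end{proof}

\subsection{Binary trees}

For $d=1$, formula \eqref{eq:main} would read $\Oh(\log P+1)$. This does hold for binary HSS matrices, and Step 1 alone proves it. Give each cell to the smallest hub containing it. A hub $Q$ then owns itself and, for each child $R$, the cells inside $R$ but not inside $H(R)$. Links join only siblings or a parent and child, so every cut link at $Q$ ends at $Q$ or at one of the cells $H(R)$. There are $\Oh(1)$ such links.

For the FMM with $d=1$, the sum in \eqref{eq:sum} gives $\Oh(1+\log(N/P))$ cut links, and the logarithm cannot be dropped. Take the full binary tree with $N=2^L$ leaves, and let no process own more than half of them. The M2L links connect each level $\ell\ge2$, so a level with two owners has a cut link. If level $\ell$ has a single owner, then at least $2^{\ell-1}$ of the subtrees rooted there have a cut link. Considering the levels $\ell\ge L/2$ gives $\Omega(\log N)$ cut links, even for fixed $P$. The restriction $d\ge2$ in Theorem \ref{thm:main} is therefore necessary.

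\section{Conclusions}

The bound of Yokota, Turkiyyah and Keyes follows from one partition, obtained by enlarging at most $P$ cells of the tree. For fixed $d\ge2$, bounded expansion order or rank, and bounded leaf size, we have proved the following.
\begin{itemize}
\item On any 2:1 balanced tree, each FMM process holds $\Oh(N/P)$ particles and exchanges $\Oh((N/P)^{1-1/d})$ words with $\Oh(1)$ partners.
\item If the depth is $\Oh(\log N)$, the total cost of all communication rounds is $\Oh(\log P+(N/P)^{1-1/d})$.
\item Both statements hold for $\HH^2$ and HSS matrices of bounded bandwidth. For $\HH$-matrices of bounded bandwidth and logarithmic depth, each process exchanges $\Oh(\log P+(N/P)^{1-1/d})$ words.
\end{itemize}
Two questions are left open here.
\begin{itemize}
\item Our constants are large, and the construction may leave processes idle. Can an equally simple rule give nearly equal loads and keep the number of partners bounded?
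\item How much communication is needed to build the partition, and to maintain it as the particles move?
\end{itemize}

\end{document}
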